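# A Short Proof of the Extreme Regret Bound for Kernel Explore-Then-Commit

Claude

*Autonomous unpublished manuscript*

**Abstract**

In risk-seeking Bayesian optimization, a learner is judged by the single best reward it collects in a random environment. Iwazaki et al. (2024) bounded the extreme regret of their kernel explore-then-commit (kernel-ETC) algorithm in the environmental model setting. We give a short, self-contained proof of this theorem for the same algorithm, parameters and assumptions. Their sub-Gaussian norm estimates and their concentration inequality for the environment are replaced by one observation: an environmental value named in advance is drawn with probability at least $\underline p$, the smallest probability mass. The proof makes the unspecified constant equal to $1$, removes a factor $\sqrt{\ln T}$, and also covers the maximum variance reduction variant.

## 1 INTRODUCTION

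When an expensive experiment is affected by conditions outside the experimenter's control, one excellent outcome may matter more than a good average. Iwazaki et al. (2024) formalized this goal as risk-seeking Bayesian optimization (BO). Their algorithm, kernel-ETC, explores with upper confidence bounds and then repeats one input until the budget is spent. Their main result for the environmental model, Theorem 2.1, bounds its extreme regret.

The difficulty is that the regret involves the posterior uncertainty at the *worst of $T$* environmental draws, whereas the information gain controls it only at the *one* draw observed in each step. The original proof connects the two in three stages. It bounds the expected maximum by a sub-Gaussian norm, compares that norm with a second moment, and passes from conditional moments to observed values by martingale concentration. We show that none of these stages is needed.

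**Our Contributions** We prove Theorem 2.1 of Iwazaki et al. (2024) at full strength, by way of a sharper bound.

- The three stages above (their Lemmas 2.2, A.4 and A.5) become the one-line inequality (3). The exploitation analysis (their Lemmas A.1 and A.2) becomes one short paragraph.
- The confidence bound and the information gain inequality, which they quote (their Lemmas 2.1 and A.3), are both derived here from one factorization of a Gaussian density. Beyond elementary facts, the whole proof uses only Doob's maximal inequality.
- The same argument proves their Theorem 4.1. A small example also answers their question about the factor $\sqrt{|\mathcal W|}$, for bounds that hold for all kernels.

Their heteroscedastic result concerns a different model and algorithm, and we do not treat it.

**Related Works** The closest work is Iwazaki et al. (2024), and we know of no other proof of their theorem. We keep their division of the regret into exploration and exploitation parts. We also keep their comparison of upper and lower confidence bounds, which follows Bogunovic et al. (2018) and Kirschner et al. (2020).

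Paying a factor $1/\underline p$ for an uncontrollable variable is a known device (Inatsu et al., 2022). Inatsu (2025) obtains expected regret bounds with uncontrollable variables, for a randomized algorithm and an objective drawn from a Gaussian process (GP) prior. Our observation is that this crude device, used in expectation, already gives the extreme regret theorem and improves on the finer sub-Gaussian analysis.

The statements in Lemma 2.1 below are known. Part (i) is due to Srinivas et al. (2010). Part (ii) is the bound of Abbasi-Yadkori (2013), with the sharper radius found in Flynn and Reeb (2025). Our proof of it combines the likelihood ratio method of Neiswanger and Ramdas (2021) and Kirschner et al. (2025) with the classical projection bound of Golomb and Weinberger (1959).

## 2 ENVIRONMENTAL MODEL SETTING

**Problem Setup** Let $\mathcal X$ be the set of controllable inputs. Let $\mathcal W$ be a finite set with a known probability mass function $p$, where $\underline p=\min_w p(w)>0$. We write $z=(x,w)$ and $[T]=\{1,\dots,T\}$. Let $k$ be a positive-definite kernel on $\mathcal X\times\mathcal W$ with $k(z,z)\le1$. The unknown function $f$ belongs to its reproducing kernel Hilbert space $\mathcal H(k)$ and satisfies $\|f\|_{\mathcal H(k)}\le B$. In particular, $|f|\le B$.

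At step $t$, the learner selects $x_t$. It then sees $w_t\sim p$ and $y_t=f(z_t)+\epsilon_t$, where $z_t=(x_t,w_t)$ and $\epsilon_t\sim\mathcal N(0,\sigma^2)$. All the $w_t$ and $\epsilon_t$ are independent. The history after step $t$ is denoted by $\mathcal F_t$.

**Learner's Goal and Regret** Fix a budget $T$. For a function $g$ on $\mathcal X\times\mathcal W$, put

$$M[g](x)=\mathbb E_W\Big[\max_{j\in[T]}g(x,W_j)\Big],$$

where the expectation is only over fresh independent draws $W_1,\dots,W_T\sim p$. With $x^*$ a maximizer of $M[f]$, the extreme regret is

$$\Delta(T)=M[f](x^*)-\mathbb E\Big[\max_{t\in[T]}f(z_t)\Big].$$

**Gaussian Process Modeling** Let $K_t=(k(z_i,z_j))_{i,j\le t}$, $A_t=K_t+\sigma^2I$, $\boldsymbol k_t(z)=(k(z,z_i))_{i\le t}$ and $\boldsymbol y_t=(y_i)_{i\le t}$. The posterior mean, posterior variance and maximum information gain are

$$\mu_t(z)=\boldsymbol k_t(z)^\top A_t^{-1}\boldsymbol y_t,\qquad \sigma_t^2(z)=k(z,z)-\boldsymbol k_t(z)^\top A_t^{-1}\boldsymbol k_t(z),$$

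$$\gamma(t)=\tfrac12\sup_{z_1,\dots,z_t}\ln\det(I+\sigma^{-2}K_t),$$

with $\mu_0=0$, $\sigma_0^2(z)=k(z,z)$ and $\gamma(0)=0$. We need one lemma about them, which is proved in Appendix A.1.

**Lemma 2.1.** *For every strategy, every $n\ge1$ and every $\delta\in(0,1)$:*

*(i) $\gamma$ is nondecreasing, and $\sum_{t=1}^n\sigma_{t-1}^2(z_t)\le 2\gamma(n)/\ln(1+\sigma^{-2})$.*

*(ii) With probability at least $1-\delta$, for all $0\le t\le n$ and all $z$,*

$$|f(z)-\mu_t(z)|^2\le\big(B^2+2\gamma(t)+2\ln\delta^{-1}\big)\,\sigma_t^2(z).$$

**The Kernel-ETC Algorithm** Fix $\alpha\in(0,1]$ and let $n=\lceil\alpha(T-1)\rceil$, which Iwazaki et al. (2024) call $\tilde T$. The algorithm needs at least one exploration step, so $T\ge2$ and $1\le n<T$. Define

$$\mathrm{ucb}_t=\mu_{t-1}+\beta^{1/2}(t)\,\sigma_{t-1},\qquad \mathrm{lcb}_t=\mu_{t-1}-\beta^{1/2}(t)\,\sigma_{t-1}.$$

> **Algorithm 1** (Iwazaki et al., 2024)
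>
> 1. For $t=1,\dots,n$, play $x_t\in\arg\max_x M[\mathrm{ucb}_t](x)$.
> 2. Set $\hat x=x_{\tilde t}$, where $\tilde t\in\arg\max_{t\in[n]}M[\mathrm{lcb}_t](x_t)$.
> 3. For $t=n+1,\dots,T$, play $\hat x$.

As usual, the maximizers are assumed to exist, and ties are broken by a fixed measurable rule.

**Theoretical Analysis** Inequality (2) below is Theorem 2.1 of Iwazaki et al. (2024), with their absolute constant $C$ equal to $1$. The complete proof is in Appendix A.2.

**Theorem 2.1.** *Algorithm 1 with $\beta^{1/2}(t)=B+\sqrt{2(\gamma(t)+\ln(2T))}$ and $\alpha\in(0,1]$ satisfies*

$$\Delta(T)\le 2B(1-\underline p)^{T-n}+\frac BT+\sqrt{\frac{8\beta(n)\gamma(n)}{\underline p\,n\ln(1+\sigma^{-2})}}.\tag{1}$$

*Moreover, with $Q=2/\underline p$,*

$$\Delta(T)\le 2B(1-\underline p)^{(1-\alpha)T}+\frac{2B}T+2\sqrt{\frac{\beta(n)(Q-1)\ln T}{n\ln Q}\left\{\frac{4\gamma(n)}{\ln(1+\sigma^{-2})}+8\ln(12T)\right\}}.\tag{2}$$

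**Proof Sketch** A value of $w$ named in advance is drawn with probability at least $\underline p$. We use this twice. During exploitation, we name the best value for $\hat x$. It is missed with probability at most $(1-\underline p)^{T-n}$. During exploration, we name the most uncertain value for $x_t$. Since $x_t$ and $\sigma_{t-1}$ are determined by $\mathcal F_{t-1}$,

$$\underline p\,\max_w\sigma_{t-1}^2(x_t,w)\le\sum_w p(w)\,\sigma_{t-1}^2(x_t,w)=\mathbb E\big[\sigma_{t-1}^2(z_t)\mid\mathcal F_{t-1}\big].\tag{3}$$

The left side controls the squared suboptimality of $\hat x$. After taking expectations, Lemma 2.1(i) bounds the sum of the right sides. This gives (1), and (2) follows by arithmetic.

**Discussions** For fixed $\underline p$, the last term of (1) is smaller than that of (2) by a factor of order at least $\sqrt{\ln T}$. Our proof also accounts for the rounding of $n$. Lemma A.2 of Iwazaki et al. (2024) assumes $n<\alpha T$, which fails for $T=10$ and $\alpha=1/4$, for example. Their stated bound nevertheless holds in all cases.

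For uniform $p$, inequality (3) costs a factor $\sqrt{|\mathcal W|}$ in the regret. Iwazaki et al. (2024) ask whether this dependence can be avoided. The following example, proved in Appendix A.3, shows that in general it cannot.

**Proposition 2.2.** *For every $T\ge2$, there is a problem with $|\mathcal W|=T$, uniform $p$ and $\gamma(T)\le\ln(1+T/\sigma^2)$ in which every strategy has $\Delta(T)\ge B/(2e)$ for some $f$ of norm $B$.*

Thus no bound of the form $|\mathcal W|^c\,T^{-1/2}\,\mathrm{poly}(\gamma(T),\ln T)$ with $c<1/2$ holds for all kernels. Better bounds for particular kernels remain possible.

## 3 MAXIMUM VARIANCE REDUCTION-BASED VARIANT

The maximum variance reduction (MVR) version of kernel-ETC explores with $x_t\in\arg\max_xM[\sigma_{t-1}](x)$ and commits to $\hat x\in\arg\max_xM[\mu_n](x)$. The next result, proved in Appendix B, contains Theorem 4.1 of Iwazaki et al. (2024).

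**Theorem 3.1.** *Let $\mathcal X$ be finite and $\alpha\in(0,1]$. The MVR version satisfies (1) and (2) with $\beta(n)$ replaced by $\bar\beta$, where $\bar\beta^{1/2}=B+\sqrt{2\ln(4|\mathcal X||\mathcal W|T)}$.*

## 4 CONCLUSIONS

The extreme regret bound for kernel-ETC follows from the usual confidence bound argument and a comparison of a maximum with a mean. Because the regret is itself an expectation, no concentration inequality for the environment is required. The shorter argument also gives a smaller, explicit bound.

## A PROOFS OF SECTION 2

### A.1 Proof of Lemma 2.1

Write $s_i=\sigma_{i-1}(z_i)\in[0,1]$, and let $\varphi(\cdot\,;m,V)$ be the Gaussian density with mean $m$ and covariance $V$. Factoring a Gaussian density into its successive conditional densities gives

$$\varphi(\boldsymbol y_t;0,A_t)=\prod_{i=1}^t\varphi\big(y_i;\mu_{i-1}(z_i),\sigma^2+s_i^2\big).\tag{A.1}$$

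This is an identity in the variables $z_i,y_i$, so it also holds for adaptively collected data.

**(i)** Setting $\boldsymbol y_t=0$ in (A.1) gives $\det(I+\sigma^{-2}K_t)=\prod_{i\le t}(1+\sigma^{-2}s_i^2)$. Each factor is at least $1$, so $\gamma$ is nondecreasing. By concavity, $s_i^2\ln(1+\sigma^{-2})\le\ln(1+\sigma^{-2}s_i^2)$. Summing over $i\le n$ proves (i).

**(ii)** Let $\boldsymbol\epsilon_t=(\epsilon_i)_{i\le t}$ and $L_t=\varphi(\boldsymbol y_t;0,A_t)\big/\prod_{i\le t}\varphi(y_i;f(z_i),\sigma^2)$, with $L_0=1$. Explicitly,

$$2\ln L_t=\sigma^{-2}\|\boldsymbol\epsilon_t\|^2-\boldsymbol y_t^\top A_t^{-1}\boldsymbol y_t-\ln\det(I+\sigma^{-2}K_t).\tag{A.2}$$

Given $\mathcal F_{t-1}$ and $z_t$, identity (A.1) shows that $L_t/L_{t-1}$ is a probability density in $y_t$ divided by the true density of $y_t$. Its conditional mean is therefore $1$, and $L_t$ is a nonnegative martingale of mean $1$. By Doob's maximal inequality, $\max_{t\le n}L_t\le1/\delta$ with probability at least $1-\delta$.

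In the Hilbert space $\mathcal H(k)\oplus\mathbb R^t$, with $e_i$ the standard basis of $\mathbb R^t$, put

$$v_i=(k(z_i,\cdot),\sigma e_i),\qquad a=(f,\boldsymbol\epsilon_t/\sigma),\qquad b=(k(z,\cdot),0).$$

The $v_i$ have Gram matrix $A_t$, while $\langle a,v_i\rangle=y_i$ and $\langle b,v_i\rangle=k(z,z_i)$. Hence the orthogonal projection $\Pi$ onto $\{v_1,\dots,v_t\}^\perp$ satisfies

$$\langle\Pi a,\Pi b\rangle=f(z)-\mu_t(z),\qquad\|\Pi b\|^2=\sigma_t^2(z),\tag{A.3}$$

and, by (A.2),

$$\|\Pi a\|^2=\|f\|_{\mathcal H(k)}^2+\sigma^{-2}\|\boldsymbol\epsilon_t\|^2-\boldsymbol y_t^\top A_t^{-1}\boldsymbol y_t\le B^2+2\gamma(t)+2\ln L_t.$$

The Cauchy–Schwarz inequality now gives (ii). □

### A.2 Proof of Theorem 2.1

Let $r=M[f](x^*)-M[f](\hat x)$, so that $0\le r\le2B$.

**Step 1: exploitation.** Condition on $\mathcal F_n$ and choose a maximizer of $f(\hat x,\cdot)$. If it occurs among $w_{n+1},\dots,w_T$, the learner's best reward is at least $\max_wf(\hat x,w)\ge M[f](\hat x)$. It fails to occur with probability at most $(1-\underline p)^{T-n}$, and the shortfall is then at most $2B$. Hence

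$$\Delta(T)\le2B(1-\underline p)^{T-n}+\mathbb E[r].\tag{A.4}$$

**Step 2: confidence bounds.** We have $\beta(t)\ge B^2+2\gamma(t-1)+2\ln(2T)$. By Lemma 2.1(ii), there is therefore an event $\mathcal E$ of probability at least $1-1/(2T)$ on which $\mathrm{lcb}_t\le f\le\mathrm{ucb}_t$ for all $t\in[n]$. On $\mathcal E$, the monotonicity of $M$ and the two selection rules give, for every $t\in[n]$,

$$M[f](x^*)\le M[\mathrm{ucb}_t](x_t),\qquad M[f](\hat x)\ge M[\mathrm{lcb}_{\tilde t}](x_{\tilde t})\ge M[\mathrm{lcb}_t](x_t).$$

Subtract, and use $M[g](x)-M[h](x)\le\max_w(g-h)(x,w)$ and $\beta(t)\le\beta(n)$. This yields

$$r\le2\beta^{1/2}(n)\max_w\sigma_{t-1}(x_t,w)\qquad\text{on }\mathcal E,\text{ for all }t\in[n].\tag{A.5}$$

**Step 3: averaging.** Square (A.5), apply (3), take expectations and average over $t$. By Lemma 2.1(i),

$$\mathbb E[r^2\mathbb 1_{\mathcal E}]\le\frac{4\beta(n)}{\underline p\,n}\,\mathbb E\Big[\sum_{t=1}^n\sigma_{t-1}^2(z_t)\Big]\le\frac{8\beta(n)\gamma(n)}{\underline p\,n\ln(1+\sigma^{-2})}.$$

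Since $\mathbb E[r]\le2B\,\mathbb P(\mathcal E^c)+\sqrt{\mathbb E[r^2\mathbb 1_{\mathcal E}]}$, inequality (A.4) gives (1).

**Step 4: conversion to (2).** Put $u=(1-\underline p)^{1-\alpha}\in[0,1]$. Since $T-n\ge(1-\alpha)(T-1)$,

$$(1-\underline p)^{T-n}\le u^{T-1}=u^T+u^{T-1}(1-u)\le u^T+\frac1{2T}.$$

The last inequality holds because the maximum of $u^{T-1}(1-u)$ on $[0,1]$ is $(1-1/T)^{T-1}/T\le1/(2T)$. So the first two terms of (1) sum to at most the first two terms of (2).

For the last term, let $D=(Q-1)\ln T/\ln Q$.

- If $T\ge Q$, then $D\ge Q-1\ge1/\underline p$. The last term of (2) is then at least that of (1).
- If $T<Q$, then $D\ge T-1\ge n$, because $(s-1)/\ln s$ is increasing for $s>1$. The last term of (2) is then at least $2\beta^{1/2}(n)\ge2B\ge\Delta(T)$.

In both cases (2) holds. □

### A.3 Proof of Proposition 2.2

Take $\mathcal X=\{1,2\}$, $\mathcal W=[T]$ with uniform $p$, and $k((x,w),(x',w'))=\mathbb 1\{x=x',\,w=w'=1\}$. Every $K_T$ has rank at most $2$ and trace at most $T$, so $\gamma(T)\le\ln(1+T/\sigma^2)$.

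For $i=1,2$, the function $f_i(x,w)=B\,\mathbb 1\{x=i,\,w=1\}$ has norm $B$. Under $f_i$, the input $i$ is optimal for every $w$, so the learner never beats the benchmark on any sequence of draws.

Run the strategy on $f_1$ and on $f_2$ with the same randomness. With probability $(1-1/T)^{T-1}\ge1/e$, exactly one step has $w_t=1$. The two runs see identical data before that step, so they select the same $x_t$. In one run the best reward is then $0$, while the benchmark receives $B$. The two regrets therefore sum to at least $B/e$. □

## B DETAILS OF SECTION 3

*Proof of Theorem 3.1.* Only Step 2 changes. Fix $z$, use the notation of Appendix A.1 with $t=n$, and put $c=A_n^{-1}\boldsymbol k_n(z)$. Then $\Pi b=b-\sum_ic_iv_i=(h,-\sigma c)$ for some $h\in\mathcal H(k)$. Since $\langle\Pi a,\Pi b\rangle=\langle a,\Pi b\rangle$, (A.3) reads

$$f(z)-\mu_n(z)=\langle f,h\rangle-c^\top\boldsymbol\epsilon_n,\qquad\sigma_n^2(z)=\|h\|^2+\sigma^2\|c\|^2.$$

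In particular, $|\langle f,h\rangle|\le B\sigma_n(z)$. The MVR queries depend only on the environmental draws. Given those draws, $c^\top\boldsymbol\epsilon_n$ is thus a centered Gaussian with variance at most $\sigma_n^2(z)$. Apply the tail bound $\mathbb P(|\mathcal N(0,1)|>s)\le2e^{-s^2/2}$ and a union bound over $z$. This gives an event $\mathcal E$ of probability at least $1-1/(2T)$ on which $|f-\mu_n|\le\bar\beta^{1/2}\sigma_n$ everywhere.

Posterior variances do not increase with more data, so $\sigma_n\le\sigma_{t-1}$ for $t\in[n]$. On $\mathcal E$, the choice of $x_t$ therefore gives, for all $x$ and all $t\in[n]$,

$$\big|M[f](x)-M[\mu_n](x)\big|\le\bar\beta^{1/2}M[\sigma_{t-1}](x)\le\bar\beta^{1/2}M[\sigma_{t-1}](x_t)\le\bar\beta^{1/2}\max_w\sigma_{t-1}(x_t,w).$$

Since $\hat x$ maximizes $M[\mu_n]$, applying this at $x^*$ and at $\hat x$ gives (A.5) with $\bar\beta$ in place of $\beta(n)$. Steps 1, 3 and 4 then apply unchanged. □
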